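\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\VL}{\mathcal{V}_{\mathcal{L}}}
\newcommand{\eps}{\varepsilon}

\title{Nearly Tight Complexity Bounds for Training Black-Box Graph Neural
Networks with Control-Variate Neighbor Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control-variate neighbor sampling trains a graph neural network by evaluating a
few neighbors of each node and using stored activations for the rest. The rate
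$O(1/\sqrt T)$ obtained for Adam-type methods with this estimator has been
described as optimal. We determine the best complexity over \emph{all}
optimizers that use the estimator, for message-passing networks with black-box
layers, a smooth nonconvex objective, and bounded variance. Fix the depth and
the maximum degree $q$, and draw one of $m$ labeled nodes per iteration with
replacement. Finding an $\eps$-stationary point then takes
$\Theta(m^{1-1/r}\eps^{-2-2/r})$ iterations when $\eps^{-2}\lesssim m$, and
$m\eps^{-2}$ iterations up to a factor $\log m$ otherwise. The integer $r$ is
combinatorial and equals $\lceil q/D\rceil+1$ for two layers and $D\le q$
sampled neighbors. With random reshuffling and $r\ge3$, every optimizer needs
$\Omega(r\eps^{-2})$ epochs in the worst case. We also show that SGD,
Heavy-Ball SGD, AMSGrad, and AdaGrad with stepsize of order $1/\sqrt T$ miss the
optimal dependence on $m$. Near a nondegenerate solution of a smooth network on
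a large bounded-degree graph, all four follow the same curve, to first order,
for any fixed number of epochs.
\end{abstract}

\section{Introduction}

Graph neural networks (GNNs), and graph convolutional networks (GCNs)
\cite{kipf} in particular, compute the representation of a node from those of
its neighbors. The number of nodes behind one prediction can therefore grow
exponentially with the depth. Neighbor sampling \cite{sage} limits this growth
at the price of a biased gradient. The control variate estimator (CVE) of Chen,
Zhu, and Song \cite{vrgcn} stores the latest activation of every node and
samples only the difference from the stored values. Its bias disappears once the
weights stop moving and the stored values have been refreshed.

Noel, Mancino-Ball, and Xu \cite{nmx} combine the CVE with momentum and adaptive
stepsizes in order to speed up training. They obtain the rate $O(1/\sqrt T)$ for
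the squared gradient norm, and they call it optimal because it matches the lower
bound of \cite{arjevani}. That lower bound concerns an unbiased oracle without
memory. The CVE is a different oracle, and the constant in the bias estimate of
\cite{nmx} is proportional to the length of an epoch. Two questions remain. How
fast can the best optimizer be with the CVE on a large graph? Do momentum and
adaptivity get there?

\subsection{Contributions}

We answer the first question in a black-box model. The optimizer may choose the
weights in any way, but sampling and storage follow the CVE protocol. Let the
objective be $\rho$-smooth with initial gap $\Delta$, and let $\sigma^2$ bound
the gradient variance when the stored activations are exact. For minibatches of
size $b$ drawn with replacement from $m$ labeled nodes, the optimal number of
iterations is of order
\begin{equation}\label{eq:main}
\mathsf T(\eps)=\frac{\rho\Delta}{\eps^2}
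\left(1+\frac{m^{1-1/r}\,n_\eps^{1/r}}{b}\right),
\qquad n_\eps=\min\Big\{m,\;1+\frac{\sigma^2}{\eps^2}\Big\}.
\end{equation}
Here $r$ is the \emph{warm-up number} of Section~\ref{sec:warm}. The lower bound
has an absolute constant and holds for every randomized optimizer. The upper
bound has a constant that depends on the depth and the degree, and an extra
factor $\log(2m)$ when $1+\sigma^2/\eps^2>m$.

Formula \eqref{eq:main} interpolates geometrically between the cost $n_\eps$ of
an accurate minibatch gradient and the cost $m$ of a full gradient. For $b=1$
and $\rho,\Delta,\sigma$ of order one, the complexity $\eps^{-4}$ that
corresponds to the rate $1/\sqrt T$ is unattainable when $\eps^{-2}\ll m$. It is
suboptimal when $\eps^{-2}\gg m\log m$. If the labeled nodes are reshuffled in
every epoch and $r\ge3$, the exponent of $m$ rises to one.

The hard instances have specially designed layers and are not plain GCNs. Our
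answer to the second question does apply to plain GCNs with smooth activations.
It is local: near a nondegenerate solution on a large bounded-degree graph, the
four methods analyzed in \cite{nmx} follow one explicit curve to first order.
This curve contains none of their stepsize or momentum parameters. We use it to
give a two-layer linear GCN on which their gradient norm stays bounded below
after any fixed number of epochs as $m\to\infty$. On the same instance, the
optimal method reaches any fixed accuracy in a vanishing fraction of one epoch.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of
a linear map. Squares, square roots, and quotients of vectors are taken
entrywise. All trainable weights are collected in one vector $w$. A point is
$\eps$-stationary if $\|\nabla F(w)\|\le\eps$, and an epoch is $m/b$ iterations.
The positive constants $c$ and $C$ may change from line to line; each result
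says what they depend on.

\subsection{Outline}

Section~\ref{sec:form} describes the training problem, the protocol, and a
method that attains \eqref{eq:main}. Section~\ref{sec:related} discusses earlier
work. Section~\ref{sec:results} contains the complexity bounds, and
Section~\ref{sec:concl} concludes. The lower bound is proved in
Appendix~\ref{app}.

\section{Formulation of GNN Training and Proposed Algorithm}\label{sec:form}

Let $\mathcal G$ be an undirected graph of maximum degree at most $q$. The set
$\cN_v$ consists of $v$ and its neighbors. The normalized adjacency matrix has
entries $P_{vu}=(|\cN_v||\cN_u|)^{-1/2}$ for $u\in\cN_v$ and zero otherwise. A
network of depth $K\ge2$ is given by continuously differentiable layer maps
$g_v^{(k)}$:
\[
h_v^{(1)}=g_v^{(1)}(w),\qquad
h_v^{(k+1)}=g_v^{(k+1)}\Big(w,\sum_{u\in\cN_v}P_{vu}h_u^{(k)}\Big),
\quad 1\le k<K .
\]
The last map includes the loss, so $F_v(w):=h_v^{(K)}$ is a scalar. For a set
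$\VL$ of $m$ labeled nodes, the training problem is
\begin{equation}\label{eq:F}
\min_w\;F(w):=\frac1m\sum_{v\in\VL}F_v(w).
\end{equation}
A GCN with features $X$ has $g_v^{(1)}(w)=\mathrm{act}((PX)_vW^{(0)})$ and hidden
layers $g_v^{(k+1)}(w,a)=\mathrm{act}(aW^{(k)})$. The aggregation of $X$ is
placed inside $g^{(1)}$ because the CVE computes it exactly.

\subsection{Neighbor Sampling and Receptive Fields}

Fix $1\le D\le q$ and $1\le b\le m$. In each iteration, for every node $v$ and
every $k<K$, we independently draw a uniform subset
$\widehat\cN_v^{(k)}\subseteq\cN_v$ of size $\min\{D,|\cN_v|\}$. Set
\[
\lambda_v=\max\{1,|\cN_v|/D\},\qquad
\widehat P^{(k)}_{vu}=\lambda_vP_{vu}\,\mathbf 1\{u\in\widehat\cN_v^{(k)}\},
\]
so that $\EE\widehat P^{(k)}=P$. For a minibatch $\cV_t$, the receptive fields
are $\cR^{(K)}=\cV_t$ and
$\cR^{(k)}=\cR^{(k+1)}\cup\bigcup_{v\in\cR^{(k+1)}}\widehat\cN_v^{(k)}$.

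We consider two ways to draw minibatches. \emph{With replacement}, as in
\cite{nmx}, $\cV_t$ consists of $b$ independent uniform labeled nodes. With
\emph{reshuffling}, $b$ divides $m$ and every epoch runs through a new random
partition of $\VL$.

\subsection{Control Variate Estimator}

A pair $(k,u)$ with $k<K$ is called a \emph{slot}. It stores a historical
activation $\bar h_u^{(k)}$. The CVE forward pass is
$\hat h_v^{(1)}=g_v^{(1)}(w)$ and
\begin{equation}\label{eq:cve}
\hat h_v^{(k+1)}=g_v^{(k+1)}\Big(w,\sum_{u\in\cN_v}
\big[\widehat P^{(k)}_{vu}(\hat h_u^{(k)}-\bar h_u^{(k)})
+P_{vu}\bar h_u^{(k)}\big]\Big).
\end{equation}
Gradients are taken with the history held fixed. Algorithm~\ref{alg:protocol} is
the scheme of \cite{nmx} with an arbitrary rule in place of the Adam-type update.

\begin{algorithm}[ht]
\caption{CVE training with an arbitrary optimizer}\label{alg:protocol}
\begin{algorithmic}[1]
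\State Initialize the history with the exact activations at the given point $w_1$.
\For{$t=1,\dots,T$}
\State Draw the minibatch $\cV_t$ and the neighbor samples.
\State Evaluate \eqref{eq:cve} at $w_t$ on the receptive fields.
\State Compute $G_{t,v}=\nabla_w\hat h_v^{(K)}$ for $v\in\cV_t$, and their
average $G_t$.
\State Set $\bar h_u^{(k)}\gets\hat h_u^{(k)}$ for all $k<K$ and $u\in\cR^{(k)}$.
\State The optimizer chooses $w_{t+1}$.
\EndFor
\State \Return $w_{T+1}$.
\end{algorithmic}
\end{algorithm}

An \emph{optimizer} is any randomized rule for line 7. It knows the graph and
the problem constants. It sees all past samples, computed activations, losses,
and per-node gradients, and its memory and computation are unlimited. It has no
other access to the layer maps, and it cannot alter the sampling or overwrite
the history. It may return an earlier iterate by choosing it as $w_{T+1}$.

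\subsection{The Warm-Up Number}\label{sec:warm}

The following marking rule records which activations are certain to be exact
after the weights have been frozen. At the start no slot is marked.
\begin{itemize}
\item Every pair $(1,v)$ is \emph{ready}.
\item If $\lambda_v>1$, then $(k+1,v)$ is ready when $(k,u)$ is marked for all
$u\in\cN_v$. If $\lambda_v=1$, it is ready when all these slots are ready.
\item At the end of an iteration, every slot $(k,u)$ that was ready and has
$u\in\cR^{(k)}$ becomes \emph{marked}.
\end{itemize}
The rule depends only on the samples. Marks accumulate, so marked slots are
ready, and additional iterations can only add marks.

Let $r(\mathcal G,v)$ be the least number of iterations with minibatch $\{v\}$,
over all outcomes of the neighbor sampling, such that $(K,v)$ is ready during the
last one. The \emph{warm-up number} $r=r(K,q,D)$ is the maximum of
$r(\mathcal G,v)$ over all graphs of maximum degree at most $q$ and all nodes.

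\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Let $G_v^\circ(w)$ be the CVE gradient at $v$ when the whole history
is exact at $w$. Then $\EE G_v^\circ(w)=\nabla F_v(w)$.
\item[(ii)] Suppose the weights have been equal to $w$ since the marks were
cleared. If $v\in\cV_t$ and $(K,v)$ is ready, then $G_{t,v}=G_v^\circ(w)$.
\item[(iii)] Let $\ell=\lceil q/D\rceil$. For $K=2$ we have $r=\ell+1$. For
$K\ge3$,
\[
1+q(q-1)^{K-2}/D^{K-1}\le r\le1+\ell+\dots+\ell^{K-1}.
\]
\end{enumerate}
\end{lemma}

\subsection{Proposed Method}

The \emph{local sample} of $v$ is the collection of all $\widehat\cN_u^{(k)}$
with $u$ within distance $K$ of $v$. It is uniform on a finite set, whose size
$S_v$ is bounded in terms of $K$ and $q$. For each labeled node, fix a
\emph{script} $\xi_{v,1},\dots,\xi_{v,r-1}$ of local samples such that $(K,v)$ is
ready after visits to $v$ with these samples. Scripts exist by the definition of
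$r$, and they depend only on the graph.

Algorithm~\ref{alg:hold} freezes the weights and keeps the gradients of those
nodes that happen to follow their scripts. By the birthday effect, enough of
them appear long before an epoch is over when $m$ is large.

\begin{algorithm}[ht]
\caption{Hold-and-filter optimizer for \eqref{eq:F}}\label{alg:hold}
\begin{algorithmic}[1]
\State \textbf{Input:} block length $s$, stepsize $\alpha$, number of phases $N$.
\State Let $p$ be the probability that a given labeled node appears in a block
of $s$ iterations.
\For{each of the $N$ phases}
\State Hold the weights at $w$ for $r$ blocks.
\State Accept $v$ if it appears in every block and, for each $i<r$, its first
appearance in block $i$ has the local sample $\xi_{v,i}$.
\State For accepted $v$, let $G_v$ be its gradient at its first appearance in
block $r$.
\State $\widehat G\gets\frac{1}{mp^r}\sum_{v\text{ accepted}}S_v^{r-1}G_v$ and
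$w\gets w-\alpha\widehat G$.
\EndFor
\State \Return the weights held in a uniformly random phase.
\end{algorithmic}
\end{algorithm}

\section{Related Works}\label{sec:related}

The closest works are \cite{vrgcn,nmx}, which prove upper bounds for particular
optimizers with the CVE. It is also shown in \cite{vrgcn} that frozen weights
give exact activations after $K$ epochs, provided each epoch scans all nodes.
The warm-up number refines this observation for minibatches of labeled nodes.

Other methods change the estimator. Historical embeddings are combined with
subgraph sampling in \cite{gas,lmc}. The rate $O(1/T)$ is obtained in
\cite{cong} by also reducing the variance of the layerwise gradients. Tracking
estimators for coupled compositional problems are studied in \cite{msvr}, and
unbiased multilevel estimators for nested expectations in \cite{syed}. These
methods lie outside Algorithm~\ref{alg:protocol}, and our lower bound does not
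restrict them. The effect of sampling without a history on wide GNNs is analyzed
in \cite{niu}.

Our lower bound builds on the zero-chain method of \cite{carmon} and its
probabilistic version in \cite{arjevani}. From these works we take the chain
structure, the confinement of queries to a ball, and the device of placing the
noise on the last active link. Hiding the chain from randomized methods in high
dimension is the approach of \cite{ws16,carmon}. The new ingredient is a network
that opens a link of the chain only after its history has been refreshed.

The time scale $m^{1-1/r}$ of an $r$-fold collision is classical \cite{klamkin}.
Algorithm~\ref{alg:hold} uses Horvitz--Thompson weights \cite{ht}, and holding
the iterate is a known remedy for delayed gradients \cite{graphoracle}. Our
analysis of Adam-type methods is a two-time-scale argument in the spirit of
\cite{borkar}, with the auxiliary momentum sequence of \cite{adamtype,nmx}. We
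know of no earlier lower bound for arbitrary optimizers that use the CVE.

\section{Convergence Results}\label{sec:results}

\subsection{Assumptions}

\begin{assumption}[smoothness]\label{as:smooth}
$\nabla F$ is $\rho$-Lipschitz, and $F(w_1)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[variance at exact history]\label{as:var}
For every $w$,
$\frac1m\sum_{v\in\VL}\EE\|G_v^\circ(w)-\nabla F(w)\|^2\le\sigma^2$.
\end{assumption}

Fix $K,q,D,m,b,\rho,\Delta,\sigma$ and one of the two minibatch schemes. Let
$T^*(\eps)$ be the least $T$ for which some optimizer returns an $\eps$-stationary
point with probability at least $1/2$ on every instance that satisfies both
assumptions. As is usual in oracle complexity, the dimensions of the weights and
activations are unrestricted.

\subsection{A General Case}

The first theorem holds for all optimizers. Its proof is in Appendix~\ref{app}.

\begin{theorem}[Lower bound]\label{thm:lower}
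There is an absolute constant $c>0$ such that the following holds whenever
$\eps^2\le c\rho\Delta$. For sampling with replacement,
\[
T^*(\eps)\ge c\,r\,\frac{\rho\Delta}{\eps^2}
\left(1+\frac{m^{1-1/r}\,n_\eps^{1/r}}{b}\right).
\]
For reshuffling with $r\ge3$, and for every $\sigma\ge0$,
\[
T^*(\eps)\ge c\,r\,\frac{\rho\Delta}{\eps^2}\,\frac mb .
\]
\end{theorem}

\begin{remark}
If $r\ge\log_2m$, then $(n_\eps/m)^{1/r}\ge1/2$. Sampling with replacement then
also requires $\Omega(r\rho\Delta/\eps^2)$ epochs, whereas full-batch gradient
descent needs $O(\rho\Delta/\eps^2)$ passes over the graph. At the other extreme,
take $K=2$, $b=1$, and $\sigma=0$. With full neighborhoods,
$O(\rho\Delta/\eps^2)$ iterations suffice. With $D=q$, which omits at most one
node per neighborhood, we have $r=2$ and every optimizer loses a factor of order
$\sqrt m$.
\end{remark}

\subsection{Several Specific Optimizers}

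\subsubsection{Hold-and-Filter Convergence}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\eps^2\le\rho\Delta$. There is a constant $C$ depending only on $K$ and $q$
with the following property. If $1+\sigma^2/\eps^2\le m$, then
$T^*(\eps)\le C\,\mathsf T(\eps)$ for sampling with replacement and
$T^*(\eps)\le C\frac{\rho\Delta}{\eps^2}\frac mb$ for reshuffling. Both bounds
are attained by Algorithm~\ref{alg:hold}. If $1+\sigma^2/\eps^2>m$, both bounds
on $T^*(\eps)$ hold with an extra factor $\log(2m)$.
\end{theorem}

\begin{proof}
Suppose first that $n_\eps=1+\sigma^2/\eps^2\le m$. With replacement, take
$s=\lceil\frac mb(n_\eps/m)^{1/r}\rceil$. Then
$p=1-(1-1/m)^{sb}\ge\frac12(n_\eps/m)^{1/r}$. With reshuffling, take the epochs
as blocks, so that $p=1$. In both cases $mp^r\ge2^{-r}n_\eps$.

Consider one phase, conditionally on the past. Let $I_v$ indicate that $v$
appears in every block. Then $\EE I_v=p^r$. For $u\ne v$, symmetry gives
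$\EE I_uI_v=\vartheta p^{2r}$ with $\vartheta$ independent of the pair. We have
$\vartheta=1$ under reshuffling, and $\vartheta\le1$ with replacement because
$1-2/m\le(1-1/m)^2$.

Put $Z_v=S_v^{r-1}G_v$ if $v$ is accepted and $Z_v=0$ otherwise. Put
$\mu_v=\EE\|G_v^\circ(w)\|^2$, so that
$\frac1m\sum_v\mu_v\le\sigma^2+\|\nabla F(w)\|^2$. Condition on the minibatches
and suppose $I_v=1$. Node $v$ follows its script with probability $S_v^{1-r}$,
and it is then ready in block $r$. Its local sample in that block is independent
of the earlier ones. By Lemma~\ref{lem:basic}, $Z_v$ has conditional mean
$\nabla F_v(w)$ and conditional second moment $S_v^{r-1}\mu_v\le C\mu_v$. Hence
$\EE\widehat G=\nabla F(w)$.

If $u$ and $v$ are at distance more than $2K$, their local samples are
independent, and
\[
\EE\langle Z_u,Z_v\rangle
=\vartheta p^{2r}\langle\nabla F_u(w),\nabla F_v(w)\rangle .
\]
For each $v$ there are at most $C$ remaining nodes $u$, including $u=v$. For
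these pairs, the Cauchy--Schwarz inequality shows that the two sides differ by at
most $Cp^r(\mu_u+\mu_v)$. Summing over all pairs gives
\[
\EE\|\widehat G\|^2\le\|\nabla F(w)\|^2
+\frac{C}{mp^r}\big(\sigma^2+\|\nabla F(w)\|^2\big)
\le C_1\big(\|\nabla F(w)\|^2+\eps^2\big),
\]
where $C_1$ depends only on $K$ and $q$. With $\alpha=1/(4C_1\rho)$, smoothness
yields
\[
\EE F(w-\alpha\widehat G)\le F(w)-\tfrac78\alpha\|\nabla F(w)\|^2
+\tfrac18\alpha\eps^2 .
\]
After $N=\lceil4\Delta/(\alpha\eps^2)\rceil$ phases, the output has expected
squared gradient norm at most $3\eps^2/7$. By Markov's inequality it is
$\eps$-stationary with probability at least $1/2$. The number of iterations is
$Nrs$, as claimed.

For larger $\sigma$ we compute exact gradients. Hold the weights until every
labeled node has followed its script and has afterwards appeared with each of its
$S_v$ local samples. By Lemma~\ref{lem:basic}, the average of these $S_v$
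gradients is $\nabla F_v(w)$. Each node needs at most $C$ prescribed events in
succession. In each block of $\lceil m/b\rceil$ iterations, its next event occurs
with conditional probability at least $1/C$. Its waiting time thus has an
exponential tail, and a union bound shows that all nodes finish within
$C\log(2m)$ blocks in expectation. Gradient descent with stepsize $1/\rho$ finds
an $\eps$-stationary point with $\lceil2\rho\Delta/\eps^2\rceil$ exact gradients.
Markov's inequality for the total time completes the proof.
\end{proof}

\subsubsection{Adam-Type Convergence}

We now sample with replacement and consider the update
\begin{equation}\label{eq:adam}
M_t=\beta_1M_{t-1}+(1-\beta_1)G_t,\qquad
w_{t+1}=w_t-\alpha M_t/\sqrt{V_t+\nu^2},
\end{equation}
where $M_0=V_0=0$, $\beta_1\in[0,1)$, $\nu>0$, and $V_t$ is given in
Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{Choices of $V_t$, and the parameter $\omega$ in
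Theorem~\ref{thm:adam}.}\label{tab}
\begin{tabular}{lll}
\toprule
Optimizer & $V_t$ & $\omega$\\
\midrule
SGD, Heavy-Ball SGD & $0$ (with $\nu=1$) & $0$\\
AdaGrad & $\frac1t\sum_{s\le t}G_s^2$ & $0$\\
AMSGrad & $\max_{t'\le t}(1-\beta_2)\sum_{s\le t'}\beta_2^{t'-s}G_s^2$ & $0$\\
Adam & $(1-\beta_2)\sum_{s\le t}\beta_2^{t-s}G_s^2$ & $1-\beta_2$\\
\bottomrule
\end{tabular}
\end{table}

Let $\Phi(w,\bar h)=\frac1m\sum_{v\in\VL}\EE\hat h_v^{(K)}$ be the expected
minibatch loss. Let $p_i$ be the probability that slot $i$ is overwritten in an
iteration. Slots with $p_i=0$ do not affect any gradient and are ignored. Fix
$w^*$ with $\nabla F(w^*)=0$. At $w^*$ and its exact history, define
\[
H=\nabla^2F,\quad J_i=\frac{\partial h_i}{\partial w},\quad
Q_i=-\frac{\partial\,\nabla_w\Phi}{\partial\bar h_i},\quad
B_i=Q_iJ_i,\quad B=\sum_iB_i .
\]
Lemma~\ref{lem:basic}(i) says that $\nabla_w\Phi(w,h(w))=\nabla F(w)$.
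Differentiating this identity gives $A:=\nabla_w^2\Phi=H+B$.

\begin{assumption}[local regularity]\label{as:local}
The dimensions of $w$ and of the activations are at most $\Lambda$. Within
distance one of their exact arguments at $w^*$, the layer maps are $C^3$ with
derivatives of orders one to three bounded by $\Lambda$. Moreover,
$A\succeq\Lambda^{-1}I$.
\end{assumption}

For a two-layer GCN whose loss is convex in the logits, with all weights
trainable, Jensen's inequality gives $\Phi(w,h(w^*))\ge F(w)$ with equality at
$w^*$. Thus $B\succeq0$, and the last condition follows from
$H\succeq\Lambda^{-1}I$.

Define a deterministic curve $e_t^\circ$ by $a_{i,1}=w_1-w^*$ and
\begin{equation}\label{eq:curve}
e_t^\circ=A^{-1}\sum_iB_ia_{i,t},\qquad
a_{i,t+1}=(1-p_i)a_{i,t}+p_ie_t^\circ .
\end{equation}
It does not involve $\alpha$, $\beta_1$, or $V_t$. If all slots with $B_i\ne0$
have the same probability $\bar p$, then
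\begin{equation}\label{eq:explicit}
e_t^\circ=A^{-1}B\,(I-\bar pA^{-1}H)^{t-1}(w_1-w^*).
\end{equation}

\begin{theorem}[Adam-type optimizers]\label{thm:adam}
Let Assumption~\ref{as:local} hold, let $m\ge2$ and $E\ge1$, and put
\[
\eta=\sqrt{\alpha\log m}+\frac1{\alpha m}+\omega .
\]
There are constants $c,C>0$, depending only on $\Lambda,K,q,b,\beta_1,\nu,E$,
with the following property. If $\|w_1-w^*\|\le\delta$ and $\eta\le\delta\le c$,
then each optimizer in Table~\ref{tab} satisfies, with probability at least
$1-1/m$,
\[
\|w_t-w^*-e_t^\circ\|\le C\big(\delta\exp(-c\alpha t)+\delta^2+\eta\big)
\qquad\text{for all }t\le T:=\lfloor Em/b\rfloor .
\]
\end{theorem}

\begin{remark}
The stepsize in \cite{nmx} is $\alpha=\alpha_0/\sqrt T$ with $\alpha_0$ fixed.
For the four methods with $\omega=0$, it gives $\eta\to0$ as $m\to\infty$, and
the exponential term matters only during a vanishing fraction of an epoch. After
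that, the first-order motion is set by the refreshing of the history. Adam is
covered when $\beta_2$ is close to one.
\end{remark}

\begin{proof}
Write $e_t=w_t-w^*$, $\bar e_{i,t}=\bar h_{i,t}-h_i(w^*)$, and
$u_t=\sum_iQ_i\bar e_{i,t}$. Let $\EE_t$ denote expectation given the iterations
before $t$. Let $t^*$ be the first time with $\|e_t\|>R\delta$, where $R\ge1$ is
chosen at the end. The constants below do not depend on $R$ as long as $R\delta$
is small.

\emph{Step 1: expansions.} Each slot influences at most $C$ labeled nodes, and
each labeled node involves at most $C$ slots. Hence there are at most $Cm$ slots,
$p_i+\|Q_i\|\le C/m$, and at most $C$ slots change per iteration. For $t<t^*$,
induction on the layer shows that all stored and computed activations are within
$CR\delta$ of their values at $w^*$. Consequently $\|G_t\|+\|M_t\|\le C$ and
$\|u_{t+1}-u_t\|\le C/m$. Taylor expansion gives
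\begin{align}
\EE_tG_t&=Ae_t-u_t+O(R^2\delta^2),\label{eq:t1}\\
\EE_t\bar e_{i,t+1}&=(1-p_i)\bar e_{i,t}
+p_i\big(J_ie_t+O(R^2\delta^2)\big).\label{eq:t2}
\end{align}
Two facts are used in \eqref{eq:t2}. Whether a slot of layer $k$ is overwritten
depends on the minibatch and on $\widehat P^{(k')}$ with $k'\ge k$, while its new
value depends on $\widehat P^{(k')}$ with $k'<k$. Also, the linear part of that
value has mean $J_ie_t$, since the matrices $\widehat P^{(k')}$ are independent
with mean $P$.

Put $\Gamma_t=\mathrm{diag}(V_t+\nu^2)^{-1/2}$ and
$d_t=\|\Gamma_t-\Gamma_{t-1}\|$. For $t<t^*$ we have
$cI\preceq\Gamma_t\preceq CI$. The four rows of Table~\ref{tab} give,
respectively, $d_t=0$, $d_t\le C/t$, $\sum_{t<t^*}d_t\le C$, and
$d_t\le C\omega$. Therefore
\begin{equation}\label{eq:variation}
\sum_{s\le t}\alpha(1-c\alpha)^{t-s}d_s\le C(\alpha\log m+\omega)\le C\eta
\qquad(t<t^*,\ t\le T).
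\end{equation}

\emph{Step 2: noise.} Let $\xi_s=-\Gamma_{s-1}(G_s-\EE_sG_s)$, and define
\begin{align*}
n_t&=\sum_{s<\min\{t,t^*\}}\alpha(1-\alpha)^{t-1-s}\xi_s,\\
n_t'&=\sum_{s<\min\{t,t^*\}}\sum_i(1-p_i)^{t-1-s}
Q_i(\bar e_{i,s+1}-\EE_s\bar e_{i,s+1}).
\end{align*}
For fixed $t\le T$, both are sums of bounded martingale differences. The squares
of the bounds sum to at most $C\alpha$ and $C/m\le C\alpha$, respectively. By
Azuma's inequality in each coordinate and a union bound, with probability at
least $1-1/m$ we have $\|n_t\|+\|n_t'\|\le C\eta$ for all $t\le T$. We work on
this event.

\emph{Step 3: the weights track the history.} Define
\[
z_t=e_t-\frac{\beta_1}{1-\beta_1}\alpha\Gamma_{t-1}M_{t-1}-A^{-1}u_t .
\]
For $t<t^*$, \eqref{eq:adam} gives
$z_{t+1}=z_t-\alpha\Gamma_{t-1}G_t+O(\alpha d_t+1/m)$. Since
$Ae_t-u_t=Az_t+O(\alpha)$ and $n_{t+1}=(1-\alpha)n_t+\alpha\xi_t$, it follows
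from \eqref{eq:t1} that
\[
z_{t+1}-n_{t+1}=(I-\alpha\Gamma_{t-1}A)(z_t-n_t)
+\alpha\,O(d_t+R^2\delta^2+\eta).
\]
For small $\alpha$, the symmetric matrix $I-\alpha A^{1/2}\Gamma_{t-1}A^{1/2}$
has its spectrum in $[0,1-c\alpha]$. The recursion therefore contracts in the
norm $\|A^{1/2}\cdot\|$. Using $\|z_1\|\le C\delta$ and \eqref{eq:variation}, we
obtain
\begin{equation}\label{eq:fast}
\|Ae_t-u_t\|\le C\big(\delta\exp(-c\alpha t)+R^2\delta^2+\eta\big),
\qquad t\le\min\{t^*,T\}.
\end{equation}

\emph{Step 4: the history follows the curve.} Unroll \eqref{eq:t2} and
\eqref{eq:curve}. Since $\bar e_{i,1}=J_ie_1+O(\delta^2)$,
$\sum_ip_i\|B_i\|\le C/m$, and $\|n_t'\|\le C\eta$, we get
\[
\|u_t-Ae_t^\circ\|\le\frac Cm\sum_{s<t}\|e_s-e_s^\circ\|+C(R^2\delta^2+\eta).
\]
Combine this with \eqref{eq:fast}, note that
$\frac1m\sum_s\exp(-c\alpha s)\le C\eta$, and apply the discrete Gronwall
inequality. For some $C_2\ge1$,
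\[
\|e_t-e_t^\circ\|\le C_2\big(\delta\exp(-c\alpha t)+R^2\delta^2+\eta\big),
\qquad t\le\min\{t^*,T\}.
\]
Gronwall's inequality applied to \eqref{eq:curve} also gives
$\|e_t^\circ\|\le C_2\delta$ after enlarging $C_2$. Take $R=5C_2$ and require
$R^2\delta\le1$. Then $\|e_t\|\le4C_2\delta<R\delta$ for all
$t\le\min\{t^*,T\}$. Hence $t^*>T$, and the theorem follows.
\end{proof}

\begin{corollary}[Suboptimality]\label{cor}
Let $K=2$ and $q\ge2$. Fix $D$, $b$, $E\ge1$, and one of SGD, Heavy-Ball SGD,
AMSGrad, and AdaGrad with fixed $\alpha_0,\beta_1,\beta_2,\nu$. Run it with
replacement for $T=\lfloor Em/b\rfloor$ iterations with
$\alpha=\alpha_0/\sqrt T$, and let $\tau$ be uniform on $\{1,\dots,T\}$. There
are linear GCNs with one trainable weight and a convex loss that satisfy
Assumptions~\ref{as:smooth} and~\ref{as:var} with $\rho=\sigma=1$ and some
$\Delta>0$ independent of $m$, such that
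\[
\PP\big(|F'(w_\tau)|^2\ge c\Delta/E\big)\to1\qquad\text{as }m\to\infty .
\]
Here $c>0$ depends only on $q$. On the same instances, Algorithm~\ref{alg:hold}
reaches any fixed accuracy with probability at least $1/2$ in $O(m^{1-1/r})$
iterations.
\end{corollary}

\begin{proof}
Take $m$ disjoint copies of the complete bipartite graph $K_{q,q}$, each with one
labeled node $v$. Choose two neighbors $u_+$ and $u_-$ of $v$. The eigenvalues of
$(q+1)P$ are $1$ and $1\pm q$, so $P$ is invertible and $PX$ can be prescribed.
Let $(PX)_{u_\pm}=\mu\pm1$, and let $(PX)_u=\mu$ at the other nodes. Use the
identity activation, fix the second-layer weight at $1$, and use the loss
$\log\cosh$. Then $F(w)=\log\cosh(\mu w)$, $w^*=0$, and $H=\mu^2$.

Let $Y=\widehat P^{(1)}_{vu_+}-\widehat P^{(1)}_{vu_-}$. The rows of
$\widehat P^{(1)}$ sum to one, so the sampled logit has slope $\mu+Y$ in $w$.
Therefore
\[
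B=\EE Y^2=\frac{2(q+1-D)}{Dq(q+1)}\in(0,1],\qquad
Q_{(1,u)}=\frac1m\mathrm{Cov}(Y,\widehat P^{(1)}_{vu}).
\]
By symmetry, only the slots $(1,u_\pm)$ have $Q_i\ne0$, and they share a
probability $\bar p\le b/m$.

Set $\mu^2=B/(2E)$, $w_1=\delta$, and $\Delta=F(\delta)\le\mu^2\delta^2/2$. Since
$\mu\le1$ and $|\tanh|\le1$, Assumptions~\ref{as:smooth} and~\ref{as:var} hold
with $\rho=\sigma=1$. Assumption~\ref{as:local} holds uniformly in $m$. By
\eqref{eq:explicit} and Bernoulli's inequality, $e_t^\circ\ge\delta/4$ for
$t\le T$. Fix a sufficiently small $\delta$. Theorem~\ref{thm:adam} then gives
$w_\tau\ge\delta/5$ with probability tending to one. On this event
$F'(w_\tau)\ge\mu^2\delta/6$, so $|F'(w_\tau)|^2\ge B\Delta/(36E)$. The last
claim is Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For black-box message-passing networks of fixed depth and degree, we have
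determined how many CVE iterations the best optimizer needs under sampling with
replacement. The bounds match up to a constant when $1+\sigma^2/\eps^2\le m$ and
up to a logarithm otherwise. The number of labeled nodes enters through the
exponent $1-1/r$. Reshuffling raises this exponent to one when $r\ge3$. The
Adam-type methods of \cite{nmx}, with their prescribed stepsizes, miss the
optimal exponent already on a linear GCN.

Three limitations remain. The lower bound for all optimizers uses designed layer
maps, and we do not claim it for plain GCNs. The constant in
Theorem~\ref{thm:upper} grows rapidly with $K$ and $q$, so
Algorithm~\ref{alg:hold} establishes the exponent but is not a practical
recommendation. Finally, Theorem~\ref{thm:adam} is local and requires smooth
layers.

\appendix
\section{Proofs of Lemmas and Theorems}\label{app}

\subsection{Proof of Lemma~\ref{lem:basic}}

(i) With exact history, \eqref{eq:cve} gives $\hat h=h$ at $w$. The Jacobians in
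$w$ then satisfy
\[
\widehat J_v^{(k+1)}=\partial_wg_v^{(k+1)}
+\partial_ag_v^{(k+1)}\sum_u\widehat P_{vu}^{(k)}\widehat J_u^{(k)},
\]
where both partial derivatives are deterministic. The matrix $\widehat P^{(k)}$
has mean $P$ and is independent of $\widehat J^{(k)}$. Taking expectations gives
the recursion for the exact Jacobians.

(ii) We use induction on time and, within an iteration, on the layer. The claim
is that marked slots store exact values at $w$, and that a ready pair computes
the same function of the weights as it would under exact history. Suppose
$(k+1,v)$ is ready. Then all $(k,u)$ with $u\in\cN_v$ are ready. Their stored
values are exact if $\lambda_v>1$, and they cancel from \eqref{eq:cve} if
$\lambda_v=1$. This proves the claim for ready pairs. A marked slot was last
overwritten while it was ready, so it stores an exact value.

(iii) Put $r_1=1$ and $r_{k+1}=\ell r_k+1$. We claim that there is a sequence of
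$r_k$ outcomes for $\widehat P^{(1)},\dots,\widehat P^{(k-1)}$ under which every
$(k,u)$ that stays in the receptive field is ready in the last iteration. This is
trivial for $k=1$. For the induction step, cover the neighbors of each node $v$
by $\ell$ admissible subsets of $\cN_v$. For $i=1,\dots,\ell$, let every node
sample its $i$-th subset in $\widehat P^{(k)}$ during one run of the sequence for
$k$. If $v$ stays in $\cR^{(k+1)}$, then all $(k,u)$ with $u\in\cN_v$ end up
marked, including $(k,v)$ itself. So $(k+1,v)$ is ready in the next iteration.
This proves $r\le r_K$.

For the lower bound, take the root of a $q$-regular tree cut off at depth $K-1$.
Before the root is ready, the layer-one slots of all $q(q-1)^{K-2}$ nodes at
depth $K-1$ must be marked. One iteration marks at most $D^{K-1}$ of them. For
$K=2$ there are $q$ such slots, and the two bounds give $r=\ell+1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

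We construct a chain function and then embed it in a network. Each link of the
chain will stay invisible until some informative node has warmed up again. The
constants $c$ and $C$ in this subsection are absolute.

\paragraph{The chain.}
Fix smooth nondecreasing functions $\psi,\phi:\RR\to[0,\infty)$ as follows. We
have $\psi=0$ on $(-\infty,1/2]$ and $\psi=1$ on $[1,\infty)$. The derivative
$\phi'$ has compact support and equals $2$ on $[-1,1]$.

Let $J\ge2$ and $N$ be integers. The variable $x\in\RR^{JN}$ has entries
$x[j,i]$. Draw independent uniform secret indices
$\iota_1,\dots,\iota_J\in\{1,\dots,N\}$, and write $x_j=x[j,\iota_j]$. For
$R=C_0\sqrt J$ with $C_0\ge1$, and for $1\le j\le J$ and $1\le k\le K$, define
\begin{gather*}
\chi(x)=1-\psi(\|x\|/R),\qquad
\pi_j^{(k)}(x)=\psi\big(2^{K-k}\chi(x)\psi(x_j)\big),\\
\Theta_j(x)=1-\psi\Big(\sum_{i\ge j}\psi(2x_i)\Big).
\end{gather*}
Also set $\pi_0^{(K)}=\chi$. Let $U$ be the Huber function, equal to $\|x\|^2/2$
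for $\|x\|\le R$ and to $R\|x\|-R^2/2$ otherwise. Put
\[
f(x)=U(x)-\sum_{j=1}^J\pi_{j-1}^{(K)}(x)\phi(x_j),\qquad
f^\sharp(x)=\sum_{j=1}^J\Theta_j(x)\pi_{j-1}^{(K)}(x)\phi(x_j).
\]
These two functions do not depend on $K$, $q$, or $D$.

\begin{lemma}\label{lem:chain}
There are absolute constants $C_0,L\ge1$ such that:
\begin{enumerate}
\item[(i)] $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le LJ$;
\item[(ii)] $\|\nabla f(x)\|\ge1$ if $\|x\|\ge R/2$ or $x_J<1$;
\item[(iii)] $\|\nabla f^\sharp(x)\|\le L$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each summand of $U-f$ is a bounded nonnegative function of $(\chi,x_{j-1},x_j)$
with bounded first and second derivatives. Moreover $\|\nabla\chi\|\le C/R$ and
$\|\nabla^2\chi\|\le C/R^2$. Each $x_j$ occurs in at most two summands, so
\begin{align*}
\|\nabla(U-f)\|&\le C\big(\sqrt J+J/R\big)\le C_3\sqrt J,\\
\|\nabla^2(U-f)\|&\le C\big(1+\sqrt J/R+J/R^2\big)\le C_3,
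\end{align*}
where $C_3$ does not depend on $C_0\ge1$. Since $U\ge0$, $U(0)=0$, and $\nabla U$
is $1$-Lipschitz, (i) follows.

Take $C_0=2C_3+2$. If $\|x\|\ge R/2$, then
$\|\nabla f(x)\|\ge R/2-C_3\sqrt J\ge1$. Otherwise $\chi=1$ near $x$. Let $j$ be
the first index with $x_j<1$, so that $\pi^{(K)}_{j-1}(x)=1$. The function
$\pi_j^{(K)}$ is nondecreasing in $x_j$ near $x$, and $\phi\ge0$. Hence
$\partial f/\partial x_j\le x_j-\phi'(x_j)\le-1$, which proves (ii).

For (iii), let $j^*$ be the largest index with $x_{j^*}\ge1/2$, or $0$ if there
is none. For $j\le j^*$, both $\Theta_j$ and its gradient vanish at $x$. For
$j\ge j^*+2$, the factor $\pi_{j-1}^{(K)}$ vanishes near $x$. So at most one
summand contributes to $\nabla f^\sharp(x)$, and it remains to bound
$\nabla\Theta_j$. This gradient is nonzero only if $\sum_{i\ge j}\psi(2x_i)<1$.
Since $\psi\ge0$, we have $(\psi')^2\le2\|\psi''\|_\infty\psi$. Thus
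$\|\nabla\Theta_j\|^2\le C\sum_{i\ge j}\psi'(2x_i)^2\le C$.
\end{proof}

\paragraph{The network.}
Choose a finite rooted graph $\mathcal H$ that attains the warm-up number $r$.
Let $\mathcal G$ consist of $m$ disjoint copies of $\mathcal H$, and label the
roots. Set $w_1=0$ and
\[
x=\frac{\rho w}{2L\eps},\qquad
J=\Big\lfloor\frac{\rho\Delta}{4L^2\eps^2}\Big\rfloor,\qquad
m_0=\Big\lceil\frac{m}{1+\sigma^2/(4L^2\eps^2)}\Big\rceil .
\]
The hypothesis on $\eps$ gives $J\ge2$, and we have $1\le m_0\le Cm/n_\eps$. Call
$m_0$ of the roots \emph{informative}. Put $\zeta_v=m/m_0$ at these roots and
$\zeta_v=0$ at the others.

Let $\gamma(\theta)=(\theta,\theta^2)$. The compact set
\[
\{0\}\cup\{\lambda_v\gamma(\theta):\ \theta\in[0,1],\ v\in\mathcal H,\
\lambda_v>1\}
\]
does not contain $(1,1)$. Choose a smooth gate $\kappa:\RR^2\to[0,1]$ that
vanishes on this set and equals $1$ near $(1,1)$.

At layer $k$, node $v$ computes \emph{tokens} $\theta_{v,j}^{(k)}\in[0,1]$ for
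$1\le j\le J$. For $k<K$, its activation has one $\RR^2$-valued entry for each
pair consisting of a node of $\mathcal H$ and an index $j$. Entry $(v,j)$ equals
$\gamma(\theta_{v,j}^{(k)})$, and the entries belonging to other nodes are zero.
From its aggregated input, node $v$ reads the entry $(u,j)$ and divides it by
$P_{vu}$. Call the result $a_{u,j}$. The tokens are
\[
\theta_{v,j}^{(1)}=\pi_j^{(1)}(x),\qquad
\theta_{v,j}^{(k+1)}=\pi_j^{(k+1)}(x)\prod_{u\in\cN_v}\kappa(a_{u,j}).
\]
With $\theta_{v,0}^{(K)}=\chi(x)$, the loss at a root is
\begin{equation}\label{eq:loss}
g_v^{(K)}=\frac{4L\eps^2}{\rho}\Big(U(x)-\sum_{j=1}^J
\big[1+(\zeta_v-1)\Theta_j(x)\big]\,\theta_{v,j-1}^{(K)}\,\phi(x_j)\Big).
\end{equation}
Under the CVE, if $\hat\theta$ and $\bar\theta$ are the computed and stored
$j$-th tokens of $(k,u)$, then
\begin{equation}\label{eq:read}
a_{u,j}=\lambda\gamma(\hat\theta)+(1-\lambda)\gamma(\bar\theta),\qquad
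\lambda=\widehat P_{vu}^{(k)}/P_{vu}\in\{0,\lambda_v\}.
\end{equation}
If $\lambda_v=1$, all of $\cN_v$ is sampled and $\lambda=1$.

\begin{lemma}\label{lem:class}
The instance satisfies Assumptions~\ref{as:smooth} and~\ref{as:var}, and
$\nabla F(w)=2\eps\nabla f(x)$.
\end{lemma}

\begin{proof}
We show by induction on $k$ that the exact tokens are
$\theta_{v,j}^{(k)}=\pi_j^{(k)}$. We also show that the CVE tokens equal
$\pi_j^{(k)}$ near $x$ when the history is exact at $x$. Both claims are clear
for $k=1$. If $2^{K-k-1}\chi(x)\psi(x_j)<1/2$, then $\pi_j^{(k+1)}$ vanishes near
$x$, and so do the tokens of layer $k+1$. Otherwise $\pi_j^{(k)}(x)=1$. Then
every $a_{u,j}$ equals $(1,1)$ at $x$, and all gates equal $1$ near $x$. This
completes the induction.

It follows that
\[
F_v=\frac{4L\eps^2}{\rho}\big(f-(\zeta_v-1)f^\sharp\big),\qquad
G_v^\circ=\nabla F_v .
\]
The $\zeta_v$ average to one, so $F=(4L\eps^2/\rho)f$. By Lemma~\ref{lem:chain},
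$F$ is $\rho$-smooth with gap at most $4L^2\eps^2J/\rho\le\Delta$. The variance
is at most
\[
\frac{4L^2\eps^2}{m}\sum_v(\zeta_v-1)^2=4L^2\eps^2(m/m_0-1)\le\sigma^2 .
\qedhere
\]
\end{proof}

The next lemma shows that no choice of weights can shorten the warm-up.

\begin{lemma}\label{lem:lock}
Fix $j$. Suppose that all stored $j$-th tokens are zero at some time, and clear
the marks at that time. In every later iteration, unmarked slots store the $j$-th
token zero, and pairs that are not ready compute the $j$-th token zero for every
value of $x$.
\end{lemma}

\begin{proof}
We use induction on time and on the layer. Pairs in layer one are always ready.
Suppose $(k+1,v)$ is not ready. If $\lambda_v>1$, some $(k,u)$ with $u\in\cN_v$
is unmarked. Then $\bar\theta=0$ in \eqref{eq:read}, so
$a_{u,j}\in\{0,\lambda_v\gamma(\hat\theta)\}$ and the gate vanishes. If
$\lambda_v=1$, some $(k,u)$ is not ready. Then $a_{u,j}=\gamma(0)=0$, and the
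gate vanishes again. Finally, a slot that is still unmarked has been overwritten
only while it was not ready, so it still stores zero.
\end{proof}

\paragraph{Release times.}
Set $T_1=0$. Given $T_j$, clear the marks after iteration $T_j$. Let $T_{j+1}$ be
the first later iteration whose minibatch contains an informative root $v$ with
$(K,v)$ ready. These times depend only on the samples, and not on the optimizer
or the secret indices.

\begin{lemma}\label{lem:time}
With replacement, $\PP\big(T_J\ge cr\,\mathsf T(\eps)\big)\ge3/4$. With
reshuffling and $r\ge3$, we always have $T_J\ge(J-1)rm/(3b)$.
\end{lemma}

\begin{proof}
The marks in a copy of $\mathcal H$ change only when its root is sampled. By the
choice of $\mathcal H$, some informative root therefore appears in at least $r$
of the iterations $T_j+1,\dots,T_{j+1}$. In particular $T_{j+1}-T_j\ge r$. Under
reshuffling, these appearances enclose at least $r-2\ge r/3$ complete epochs,
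which proves the second claim.

With replacement, put $s=\frac{rm}{3b}(8m_0)^{-1/r}$. Since $T_j$ is a stopping
time, a union bound gives
\[
\PP(T_{j+1}-T_j\le s)\le m_0\binom{\lfloor s\rfloor}{r}\Big(\frac bm\Big)^r
\le m_0\Big(\frac{3sb}{rm}\Big)^r=\frac18 .
\]
By Markov's inequality, with probability at least $3/4$, at least half of the
$J-1$ gaps exceed $s$. Then $T_J\ge\frac{J-1}2\max\{r,s\}$. Since
$m_0\le Cm/n_\eps$, we have $s\ge cr\,m^{1-1/r}n_\eps^{1/r}/b$. Also
$J-1\ge c\rho\Delta/\eps^2$, and the first claim follows.
\end{proof}

Let $x^t$ be the rescaled version of $w_t$. Call $x^t$ \emph{lucky} if
$\|x^t\|<R$ and $x_j^t>1/4$ for some $j$ with $T_j\ge t$.

\begin{lemma}\label{lem:luck}
For every optimizer, the probability that one of $x^1,\dots,x^{T+1}$ is lucky is
at most $16(T+1)R^2/N$.
\end{lemma}

\begin{proof}
Condition on all samples and on the random seed of the optimizer. This fixes the
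release times. Consider an auxiliary run in which, at iteration $t$, the symbol
$x_j$ is replaced by the constant $0$ in all layer maps whenever $T_j>t$. The
functions $U$ and $\chi$ do not involve the secret indices and are left
unchanged. The initial history is zero for every choice of the secret indices.

In the auxiliary run, $x^t$ is a function of the indices $\iota_j$ with $T_j<t$.
The other indices are uniform and independent of $x^t$. A vector of norm less
than $R$ has at most $16R^2$ entries above $1/4$. Hence each auxiliary point is
lucky with probability at most $16R^2/N$.

It remains to show that the two runs agree if no auxiliary point is lucky.
Suppose they agree before iteration $t$. Then they have the same point $x^t$ and
the same history. If $\|x^t\|\ge R$, then $\chi$ and $\nabla\chi$ vanish at
$x^t$, and all tokens with $j\ge1$ vanish near $x^t$. Both runs then return zero
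hidden activations and the value and gradient of the rescaled function $U$.

Now let $\|x^t\|<R$, and fix $j$ with $T_j>t$. Then $j\ge2$, and $x_i^t\le1/4$
for all $i\ge j$. So $\psi(x_j)$ and $\psi(2x_j)$ vanish at $x^t$ together with
their derivatives, and $\Theta_j=1$ near $x^t$. The only other occurrence of
$x_j$ is in the $j$-th summand of \eqref{eq:loss}, which near $x^t$ equals
\[
\zeta_v\,\theta_{v,j-1}^{(K)}\,\phi(x_j).
\]
We show that $\zeta_v\theta_{v,j-1}^{(K)}$ vanishes near $x^t$ in both runs, for
every $v\in\cV_t$.

If $t\le T_{j-1}$, then $x_{j-1}^t\le1/4$, so $\pi_{j-1}^{(K)}$ vanishes near
$x^t$. Suppose $t>T_{j-1}$. No point up to time $T_{j-1}$ was lucky, so
$\pi_{j-1}^{(k)}$ vanished at all of them for every $k$. All stored tokens with
index $j-1$ were therefore zero after iteration $T_{j-1}$, and
Lemma~\ref{lem:lock} applies from that time. Since $t<T_j$, each $v\in\cV_t$ is
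either uninformative or not ready. The product vanishes in both cases.

Thus the replacements change no activation, loss, or gradient in iteration $t$.
The runs agree by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T$ be smaller than the relevant bound in Lemma~\ref{lem:time}, and choose
$N\ge128(T+1)R^2$. By Lemmas~\ref{lem:time} and~\ref{lem:luck}, with probability
at least $5/8$ we have $T_J\ge T+1$ and $x^{T+1}$ is not lucky. On this event
$\|x^{T+1}\|\ge R$ or $x_J^{T+1}\le1/4$. Lemmas~\ref{lem:chain}
and~\ref{lem:class} then give $\|\nabla F(w_{T+1})\|\ge2\eps$. Averaging over the
secret indices, we find one admissible instance on which the optimizer fails with
probability at least $5/8$. Since $J-1\ge c\rho\Delta/\eps^2$, both bounds follow.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro,
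B. Woodworth. Lower bounds for non-convex stochastic optimization.
\emph{Mathematical Programming} 199, 2023.

\bibitem{borkar} V. S. Borkar. Stochastic approximation with two time scales.
\emph{Systems \& Control Letters} 29, 1997.

\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for
finding stationary points I. \emph{Mathematical Programming} 184, 2020.

\bibitem{vrgcn} J. Chen, J. Zhu, L. Song. Stochastic training of graph
convolutional networks with variance reduction. ICML, 2018.

\bibitem{adamtype} X. Chen, S. Liu, R. Sun, M. Hong. On the convergence of a
class of Adam-type algorithms for non-convex optimization. ICLR, 2019.

\bibitem{cong} W. Cong, M. Ramezani, M. Mahdavi. On the importance of sampling in
training GCNs: tighter analysis and variance reduction. arXiv:2103.02696, 2021.

\bibitem{gas} M. Fey, J. E. Lenssen, F. Weichert, J. Leskovec. GNNAutoScale:
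scalable and expressive graph neural networks via historical embeddings. ICML,
2021.

\bibitem{sage} W. L. Hamilton, R. Ying, J. Leskovec. Inductive representation
learning on large graphs. NeurIPS, 2017.

\bibitem{ht} D. G. Horvitz, D. J. Thompson. A generalization of sampling without
replacement from a finite universe. \emph{Journal of the American Statistical
Association} 47, 1952.

\bibitem{msvr} W. Jiang, G. Li, Y. Wang, L. Zhang, T. Yang.
Multi-block-single-probe variance reduced estimator for coupled compositional
optimization. NeurIPS, 2022.

\bibitem{kipf} T. N. Kipf, M. Welling. Semi-supervised classification with graph
convolutional networks. ICLR, 2017.

\bibitem{klamkin} M. S. Klamkin, D. J. Newman. Extensions of the birthday
surprise. \emph{Journal of Combinatorial Theory} 3, 1967.

\bibitem{niu} Z. Niu, M. Anitescu, J. Chen. Neighborhood sampling does not learn
the same graph neural network. arXiv:2509.22868, 2025.

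\bibitem{nmx} M. Noel, G. Mancino-Ball, Y. Xu. Neighbor-sampling based momentum
stochastic methods for training graph neural networks. arXiv:2508.00267, 2025.

\bibitem{lmc} Z. Shi, X. Liang, J. Wang. LMC: fast training of GNNs via subgraph
sampling with provable convergence. ICLR, 2023.

\bibitem{syed} Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for
repeatedly nested expectations. ICML, 2023.

\bibitem{ws16} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing
composite objectives. NeurIPS, 2016.

\bibitem{graphoracle} B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro.
Graph oracle models, lower bounds, and gaps for parallel stochastic optimization.
NeurIPS, 2018.

\end{thebibliography}
\end{document}
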